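# SefLoRA: Sketched error feedback for fine-tuning with the best rank allocation in hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-adaptive fine-tuning methods must divide a rank budget among the layers without seeing the full fine-tuning trajectory. We show that a method with the memory of the adapters can compete with the best division chosen in hindsight. Our method, SefLoRA, evaluates one gradient per step and records what truncation discards in a single fixed random sketch. For layers of width $n$ and total budget $b$, its state has $O(nb)$ numbers. For arbitrary smooth losses, it follows full stochastic gradient descent on the same mini-batches, with an error controlled by the best approximation errors of total rank $b$. The bound needs no tangency assumption, no spectral gap and no bound on the gradient noise, and it is uniform in the learning rate. With oversampling, the best approximation error is amplified by $O(\sqrt{1+L\tau})$ for $L$-smooth convex losses over training time $\tau$, and by $O(\sqrt\kappa)$ for condition number $\kappa$. We prove matching lower bounds for every method that evaluates the losses only at low-rank points.

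## 1 Introduction

Low-rank adaptation (LoRA) replaces the update of each pre-trained weight matrix by a matrix of small rank (Hu et al., 2021). Layers differ in the rank they need. AdaLoRA (Zhang et al., 2023) and GeoLoRA (Schotthöfer et al., 2025) therefore redistribute a total rank budget during training.

GeoLoRA does this with one backward pass per step and a truncation that compares singular values across all layers. Its Theorem 3 bounds the distance to the full gradient flow by

$$c_1\varepsilon_\perp+c_2\lambda+c_3\vartheta/\lambda. \tag{1}$$

Here $\lambda$ is the learning rate, $\vartheta$ is the truncation error per step, and $\varepsilon_\perp$ bounds the part of the gradient normal to the low-rank manifold. This bound does not show that the budget is well spent. A layer that needs more rank has a large normal gradient, so assuming that $\varepsilon_\perp$ is small presupposes a good allocation.

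The natural benchmark is the best approximation of the full fine-tuning update $W=(W^{(1)},\dots,W^{(\ell)})$ over all allocations:

$$d_b(W)^2=\min_{r_1+\dots+r_\ell\le b}\ \sum_{j=1}^{\ell}\sum_{i>r_j}\sigma_i(W^{(j)})^2. \tag{2}$$

The minimizing allocation is unknown and may change at every step. We introduce SefLoRA (sketched error feedback LoRA) and prove that it competes with this benchmark. The contributions are as follows.

- We bound the error by the numbers $d_b(W_t)$ alone, using one gradient per step and a state proportional to the budget (Theorem 1). When the relevant singular values exceed the error, the method finds the optimal layer ranks exactly (Corollary 2).
- We extend the bound to momentum and to backward passes through thin adapters, at the cost of terms that vanish with $\lambda$ (Theorem 2).
- We show that the error attained with oversampling is optimal up to an absolute constant, even among methods with unlimited memory and time (Theorem 3).

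## 2 Related Work

**Dynamical low-rank methods.** The tangency assumption in (1) is standard in dynamical low-rank approximation (Koch & Lubich, 2007; Kieri et al., 2016). It persists in recent integrators and training methods (Hauck et al., 2026; Xu et al., 2026). Bachmayr et al. (2025) avoid it for linear evolution equations. They obtain quasi-optimal ranks by iterating on time intervals, with a rank bound that grows as the intervals shrink. See also Dolbeault et al. (2026) on rank-controlled step truncation.

**Rank allocation.** Recent allocation rules use training statistics (Gao & Tan, 2026; Tripathi et al., 2026) or locally optimal expansion directions (Xue et al., 2026). We know of no earlier guarantee relative to (2) along a training trajectory.

**Error feedback and sketches.** Error feedback adds discarded information back into later updates, and we use its usual analysis through a virtual iterate (Stich et al., 2018). The idea of keeping the error and the momentum in a linear sketch comes from FetchSGD (Rothchild et al., 2020), the closest algorithm to ours. Its analysis concerns sparse updates and assumes a contraction or heavy-hitter property. Yurtsever et al. (2017) store a sketch of a low-rank iterate, but their reconstruction does not influence the iteration.

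In our setting the reconstruction determines the next gradient, and adaptive inputs can defeat linear sketches (Hardt & Woodruff, 2013). We use the fact that Lipschitz images of simple sets can be sketched, as in Bora et al. (2017). The new step is to apply it to differences of gradients around the unknown full trajectory. Our truncation lemma builds on the analysis of hard thresholding with oversampling (Jain et al., 2014; Shen & Li, 2018).

## 3 Budget allocation: what can go wrong

We identify $\ell$ adapters of size $n\times n$ with one block-diagonal matrix, padding smaller layers with zeros. These matrices form a space $\mathcal E$ of dimension $N=\ell n^2$, with Frobenius norm $\|\cdot\|$ and spectral norm $\|\cdot\|_2$. The rank of an element is the sum of its layer ranks. Let $\mathcal M_{\le k}\subset\mathcal E$ be the set of elements of rank at most $k$, so that $d_b(W)=\operatorname{dist}(W,\mathcal M_{\le b})$.

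Let $\mathcal L_t$ be the loss on mini-batch $t$. Full fine-tuning is

$$W_{t+1}=W_t-\lambda\nabla\mathcal L_t(W_t),\qquad 0\le t<T,\qquad \tau=\lambda T. \tag{3}$$

The *global truncation* $\mathcal T_R$ keeps the $R$ largest singular values over all layers. This is the budget rule of GeoLoRA with tolerance zero. It can lock the budget into the wrong layer, even when the full gradient is available.

Take two layers, $R\le n$ and $0<\delta<1$. Put $D=\delta R^{-1/2}\operatorname{diag}(I_R,0)$, let $Q$ have rank one and norm one, and set

$$\mathcal L_t(W)=\tfrac12\|W-(D,Q)\|^2,\qquad W_0=(D,0).$$

Then $W_t=(D,(1-(1-\lambda)^t)Q)$, so $d_1(W_t)\le\delta$ for all $t$. A budget of one would suffice.

Now let $\lambda<\delta/\sqrt R$. A gradient step from $W_0$, projected or not, produces a second block of norm at most $\lambda$, and $\mathcal T_R$ removes it. The truncated iteration stays at $W_0$, and its error tends to $1$.

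The second layer would win the comparison if its discarded increments were added up. Storing their sum in general takes $N$ numbers. We store a sketch of it instead.

## 4 The proposed method

Draw a linear map $\mathcal A:\mathcal E\to\mathbb R^m$ once, before training. The state consists of an adapter $Z_t\in\mathcal M_{\le R}$ in factored form and a vector $e_t\in\mathbb R^m$. Start from $Z_0=W_0\in\mathcal M_{\le R}$, usually zero, and $e_0=0$.

**Algorithm 1 (one iteration of SefLoRA).**

1. **Take a gradient step:** $V_t=Z_t-\lambda\nabla\mathcal L_t(Z_t)$.
2. **Restore the sketched error:** $\widehat W_t=V_t+\beta\mathcal A^*e_t$.
3. **Truncate globally:** $Z_{t+1}=\mathcal T_R(\widehat W_t)$.
4. **Record what was lost:** $e_{t+1}=\beta e_t+\mathcal A(V_t-Z_{t+1})$.

The matrices $V_t$ and $\widehat W_t$ need not be stored; see Section 5.

### 4.1 Parameter choice

**Assumption 1.** Let $L>0$, $-L\le\mu\le L/2$ and $0<\lambda\le1/L$. Put

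$$\nu=\frac{L+\mu}{2},\qquad K=\frac{L-\mu}{2}.$$

Each map $F_t(W)=\nu W-\nabla\mathcal L_t(W)$ is $K$-Lipschitz. The losses are independent of the randomness of the method.

For $C^2$ losses, the Lipschitz condition says that the Hessian eigenvalues lie in $[\mu,L]$. We set $\beta=1-\lambda\nu$. Every $L$-smooth loss satisfies the assumption with $\mu=-L$, and then $\beta=1$. All statements are conditional on the mini-batches.

For a comparison budget $b\ge1$ we consider two regimes.

- **(E) Exact budget.** Take $R=b$ and set $\varepsilon=3$.
- **(O) Oversampling.** Choose $0<\varepsilon\le1$ and $R\ge145\,b/\varepsilon^2$. Step 3 may return any $Z_{t+1}=P\widehat W_t$, where $P$ is a block-diagonal orthogonal projector of rank at most $R$ and

$$\|\widehat W_t-Z_{t+1}\|_2\le2\sigma_{R+1}(\widehat W_t). \tag{4}$$

For a failure probability $p\in(0,1)$, let $\mathcal A$ have independent $\mathcal N(0,1/m)$ entries, with

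$$m\ge C\varepsilon^{-2}\bigl(R(n+\log\ell)+\log(2T/p)\bigr). \tag{5}$$

Throughout, $C$ and $c$ denote positive absolute constants.

### 4.2 Analysis

**Theorem 1 (Error bound).** *Let Assumption 1 and (5) hold, in regime (E) or (O). Fix numbers $\delta_t\ge d_b(W_t)$ with $\delta_{t+1}\ge\delta_t/2$, and put $q=1-\lambda(\mu-\varepsilon K)$. With probability at least $1-p$, for all $t\le T$,*

$$\|Z_t-W_t\|\le u_t:=(1+\varepsilon)\Bigl(\delta_t^2+(1+\varepsilon)\lambda K\sum_{s<t}q^{2(t-s)-1}\delta_s^2\Bigr)^{1/2}. \tag{6}$$

*The Lipschitz condition on $F_t$ is needed only on the ball of radius $u_t$ around $W_t$.*

The proof is in Appendices B to D. The algorithm does not know the $\delta_t$. If full fine-tuning stays within total rank $b$, it is reproduced exactly, however the rank moves between layers.

To describe the amplification, define

$$\Gamma=1+\lambda L\sum_{s=0}^{T-1}(1-\lambda\mu)^{2s}.$$

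**Corollary 1.** *Let $\delta=\max_{t\le T}d_b(W_t)$. With probability at least $1-p$, the error $\max_{t\le T}\|Z_t-W_t\|$ is bounded as follows.*

| Losses | Choice of $\varepsilon$ | Error bound |
|---|---|---|
| $L$-smooth, $\mu=-L$ | $3$, with $R=b$ | $4e^{4L\tau}\delta$ |
| $L$-smooth, $\mu=-L$ | any in $(0,1]$ | $(1+\varepsilon)e^{(1+\varepsilon)L\tau}\delta$ |
| convex, $\mu=0$ | $1/(1+L\tau)$ | $4\sqrt{1+L\tau}\,\delta$ |
| strongly convex, $\kappa=L/\mu$ | $1/\kappa$ | $2\sqrt\kappa\,\delta$ |
| any $\mu$ | $1/(1+L\tau)$ | $C\sqrt\Gamma\,\delta$ |

In the last three rows, the oversampling depends on $L\tau$ or $\kappa$. It does not depend on the width, the depth or the learning rate.

**Corollary 2 (Optimal allocation).** *In regime (E), on the event of Theorem 1, the layer ranks of $Z_t$ attain the minimum in (2) for $W_t$ whenever $\sigma_b(W_t)>u_t$.*

Algorithm 1 uses the gradient of each layer when the backward pass reaches it. Two variants need less.

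*Sketched gradients.* The vector $\mathcal A\nabla\mathcal L_t(Z_t)$ is the gradient of $y\mapsto\mathcal L_t(Z_t+\mathcal A^*y)$ at zero, so it comes from one backward pass over $m$ parameters. Use the update

$$\bar e=\beta e_t-\lambda\mathcal A\nabla\mathcal L_t(Z_t),\qquad Z_{t+1}=\mathcal T_R(Z_t+\mathcal A^*\bar e),\qquad e_{t+1}=\bar e+\mathcal A(Z_t-Z_{t+1}). \tag{7}$$

*Adapter gradients.* Select each of the $\ell n$ columns independently with probability $\pi=w/(\ell n)\le1$, afresh at every step. Replace the gradient in Algorithm 1 by $1/\pi$ times its selected columns. One ordinary LoRA backward pass returns these columns. It uses auxiliary adapters of expected total rank $w$, whose left factors are zero and whose right factors are the selected coordinate vectors.

**Theorem 2 (Restricted gradient access).** *Assume the setting of Theorem 1.*

*(a) The bound (6) holds for the update (7), provided also that $\delta_{t+1}\ge\|W_{t+1}-W_t\|$.*

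*(b) For $\mu=-L$, part (a) remains true with momentum. That is, in (3) and in (7), one may replace the gradient or sketched gradient $g_t$ by $v_{t+1}=\gamma v_t+(1-\gamma)g_t$, where $v_0=0$ and $0\le\gamma<1$.*

*(c) Suppose that $\|\nabla\mathcal L_t\|\le B$ on the balls of Theorem 1, and that*

$$\delta_t\ge500\,\varepsilon^{-1}B\sqrt{\lambda\tau/(\pi p)}.$$

*Then (6) holds for adapter gradients with probability at least $1-2p$.*

The proof is in Appendix E. For bounded gradients and fixed $\tau$, parts (a) and (b) give an error $O(\delta+\lambda)$. The momentum of the full method need not be close to low rank. Part (c) gives $O(\delta+\sqrt{\lambda\ell n/w})$ for fixed $p$, with the same kind of backward pass as GeoLoRA.

Finally, the amplification $\sqrt\Gamma$ cannot be improved.

**Theorem 3 (Lower bound).** *Let $L,\mu,\lambda$ be as in Assumption 1. Let $\delta>0$, $L\tau\ge3$ and $n\ge1+\max(2R,L\tau)$. Consider any randomized method that learns about the losses only through their values and derivatives on $\mathcal M_{\le R}$. There are losses satisfying Assumption 1, with $W_0=0$ and $d_1(W_t)\le\delta$ for all $t\le T$, on which its output $Z$ satisfies*

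$$\|Z-W_T\|\ge c\sqrt\Gamma\,\delta$$

*with probability at least $1/2$.*

The proof is in Appendix F. For convex losses, $\Gamma=1+L\tau$. For strongly convex losses, $\Gamma$ has order $\kappa$ once $\tau\ge1/\mu$. For $\mu<0$, the theorem shows that exponential growth is unavoidable in the worst case.

## 5 Performance analysis

**Memory.** The state has $O(nR+m)$ numbers. This is $O(nb)$ for fixed $\varepsilon$ and the smallest admissible $R$ and $m$, provided $\log\ell\le n$ and $\log(2T/p)\le nb$. For $b\le\ell n$, the set $\mathcal M_{\le b}$ itself has dimension at least $nb$. By comparison, reserving rank $b$ in every layer takes order $\ell nb$ numbers when $b\le n$.

This count treats the Gaussian entries of $\mathcal A$ as read-only randomness. Appendix G removes that convention. It gives a structured sketch for which Theorems 1 and 2 hold, and whose size, description and workspace exceed (5) by only polylogarithmic factors. Up to such factors, it is applied in $O(N)$ operations.

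**Arithmetic.** In regime (O), the truncation can be done one layer at a time. Logarithmically many steps of randomized subspace iteration give, with high probability, a projector $P_j$ of rank at most $R$ with

$$\|(I-P_j)\widehat W^{(j)}\|_2\le\sqrt3\,\sigma_{R+1}(\widehat W^{(j)})$$

(Halko et al., 2011). Keep a running list of the $R$ largest singular triples of the blocks $P_j\widehat W^{(j)}$. The two residuals have orthogonal column spaces. The squared spectral error is therefore at most $(3+1)\sigma_{R+1}(\widehat W)^2$, which is (4).

The gradient can be applied through the activations and backpropagated signals of the current layer. Apart from those products, a step with the structured sketch costs $\widetilde O(NR)$ operations for fixed $\varepsilon$. This exceeds the $O(nr^2)$ operations that GeoLoRA spends on a layer of rank $r$. Our optimality claims concern the state and the error, not the arithmetic.

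## 6 Conclusion

A state proportional to the adapters and one gradient per step suffice to follow full fine-tuning with an error governed by the best rank allocation in hindsight. With oversampling, the remaining amplification is forced by evaluating the losses at low-rank points. The results are theoretical, and we have not optimized the constants. Coordinate-wise adaptive optimizers such as Adam, and arithmetic cost comparable to GeoLoRA, remain open.

## References

- M. Bachmayr, M. Dolbeault, P. Sachsenmaier. Iterative thresholding low-rank time integration. arXiv:2507.15848, 2025.
- A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.
- M. Dolbeault, P. Sachsenmaier, F. Zoccolan. Accurate rank-controlled step-truncation methods for matrix differential equations. arXiv:2611.29710, 2026.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
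- Y. Gao, V. Y. F. Tan. Statistical inference for rank allocation in low-rank adaptation. arXiv:2607.20205, 2026.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.
- C. Hauck, J. Kusch, S. Schotthöfer. High-order robust basis-update & Galerkin integrators for dynamical low-rank approximation. arXiv:2608.27749, 2026.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
- P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS, 2014.
- E. Kieri, C. Lubich, H. Walach. Discretized dynamical low-rank approximation in the presence of small singular values. *SIAM J. Numer. Anal.*, 2016.
- O. Koch, C. Lubich. Dynamical low-rank approximation. *SIAM J. Matrix Anal. Appl.*, 2007.
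- F. Krahmer, R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 2011.
- C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
- D. Rothchild et al. FetchSGD: Communication-efficient federated learning with sketching. ICML, 2020.
- S. Schotthöfer, E. Zangrando, G. Ceruti, F. Tudisco, J. Kusch. GeoLoRA: Geometric integration for parameter efficient fine-tuning. ICLR, 2025. arXiv:2410.18720.
- J. Shen, P. Li. A tight bound of hard thresholding. *JMLR*, 2018.
- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- A. Tripathi, S. D. Singh, P. Sahoo, S. Saha. LAARA: Layer-aware adaptive rank allocation for parameter-efficient fine-tuning. arXiv:2607.19391, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
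- Z. Xu, L. Wang, J. Chen, J. Zhao, J. Yang. Stabilizing the dynamic low-rank training. arXiv:2609.32615, 2026.
- P. Xue, G. Fan, G.-Y. Chen, X. Chen. From what is used to what is missing: Rethinking dynamic rank in LoRA. arXiv:2611.07349, 2026.
- A. Yurtsever, M. Udell, J. Tropp, V. Cevher. Sketchy decisions: Convex low-rank matrix optimization with optimal storage. AISTATS, 2017.
- Q. Zhang et al. AdaLoRA: Adaptive budget allocation for parameter-efficient fine-tuning. ICLR, 2023.

## A Notation and tools

Write $\Delta=\mathcal A^*\mathcal A-I$, and define

$$\mathcal S=\{S\in\mathcal M_{\le2R}:\|S\|\le1\},\qquad |D|=\sup_{S\in\mathcal S}\langle S,D\rangle=\Bigl(\sum_{i\le2R}\sigma_i(D)^2\Bigr)^{1/2}.$$

Then $|\cdot|$ is a norm on $\mathcal E$, and $|D|\le\|D\|$.

The Gaussian width of a bounded set is $\omega(\mathcal X)=\mathbb E\sup_{X\in\mathcal X}\langle G,X\rangle$, where $G$ is standard Gaussian in $\mathcal E$. It is translation invariant and additive under Minkowski sums. We use three standard facts (Vershynin, 2018; Liaw et al., 2017).

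- **(F1)** If $\Phi$ is $\Lambda$-Lipschitz on $\mathcal X$, then $\omega(\Phi(\mathcal X))\le\Lambda\,\omega(\mathcal X)$. This follows from the Sudakov–Fernique inequality.
- **(F2)** $\mathbb E\|G\|_2\le2\sqrt n+\sqrt{2\log\ell}$. Indeed, each block has expected norm at most $2\sqrt n$ and 1-subgaussian fluctuations.
- **(F3)** Let $\mathcal X$ lie in the ball of radius $r$ about zero, and let $x\ge1$. With probability at least $1-2e^{-x^2}$,

$$\sup_{X\in\mathcal X}\bigl|\,\|\mathcal AX\|-\|X\|\,\bigr|\le C\bigl(\omega(\mathcal X)+xr\bigr)/\sqrt m.$$

## B Sketching all possible gradient errors

The following bound is uniform over the adapter. It can therefore be used at an adapter that depends on the sketch.

**Lemma 1.** *Fix $W\in\mathcal E$, $u,\Lambda\ge0$ and $\theta,p'\in(0,1)$. Let*

$$\mathcal B=\{Z\in\mathcal M_{\le R}:\|Z-W\|\le u\}.$$

*Let $\Phi:\mathcal B\to\mathcal E$ be $\Lambda$-Lipschitz with $\|\Phi(Z)\|\le\Lambda u$. If $m\ge C\theta^{-2}(R(n+\log\ell)+\log(2/p'))$, then with probability at least $1-p'$,*

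$$|\Delta\Phi(Z)|\le\theta\Lambda u\qquad\text{for all }Z\in\mathcal B.$$

**Proof.** We may assume that $\mathcal B$ is nonempty and $\Lambda u>0$. For $S\in\mathcal S$ we have $\langle G,S\rangle\le\sqrt{2R}\,\|G\|_2$, so (F2) gives

$$\omega(\mathcal S)\le C\sqrt{R(n+\log\ell)}.$$

For any $Z'\in\mathcal B$ we have $\mathcal B\subset Z'+2u\mathcal S$. The set $\mathcal D=\Phi(\mathcal B)/(\Lambda u)$ lies in the unit ball, and (F1) gives $\omega(\mathcal D)\le2\omega(\mathcal S)$.

Thus $\mathcal X=\mathcal D+\mathcal S$ has radius at most $2$ and width at most $3\omega(\mathcal S)$. By (F3), with probability at least $1-p'$, the norms $\|\mathcal AX\|$ and $\|X\|$ differ by at most $2\theta/5$ on $\mathcal X$. Hence

$$-2\theta\le\langle X,\Delta X\rangle\le2\theta\qquad(X\in\mathcal X). \tag{8}$$

Since $\mathcal S=-\mathcal S$, for $D\in\mathcal D$ and $S\in\mathcal S$ we obtain

$$4\langle S,\Delta D\rangle=\langle D+S,\Delta(D+S)\rangle-\langle D-S,\Delta(D-S)\rangle\le4\theta. \qquad\square$$

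## C Global truncation

The sketch introduces noise that may be large in Frobenius norm but is small in $|\cdot|$. Truncation is stable under such noise.

**Lemma 2.** *Let $d_b(W)\le\delta$, $\|E\|\le a$ and $\rho=(a^2+\delta^2)^{1/2}$. Suppose that*

$$\widehat W=W+E+D,\qquad \zeta:=|D|\le\varepsilon\rho/24.$$

*In either regime, the truncation $Z$ of $\widehat W$ satisfies $\|Z-W\|\le(1+\varepsilon)\rho$.*

**Proof.** Write $W=Y+Q$ with $Y\in\mathcal M_{\le b}$ and $\|Q\|\le\delta$. Then $|\widehat W-Y|\le\delta+a+\zeta$.

*Regime (E).* From $\|Z-\widehat W\|\le\|Y-\widehat W\|$ we get

$$\|Z-Y\|^2\le2\langle Z-Y,\widehat W-Y\rangle\le2\|Z-Y\|\,|\widehat W-Y|.$$

Therefore $\|Z-W\|\le3\delta+2a+2\zeta\le(\sqrt{13}+\tfrac14)\rho\le4\rho$.

*Regime (O).* Here $|\widehat W-Y|\le\tfrac32\rho$ and $\sqrt{b/(R-b)}\le\varepsilon/12$. Weyl's inequality gives

$$\sigma_{R+1}(\widehat W)\le\sigma_{R+1-b}(\widehat W-Y)\le\frac{|\widehat W-Y|}{\sqrt{R-b}}.$$

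By (4), it follows that $\sqrt b\,\|\widehat W-Z\|_2\le\varepsilon\rho/4$.

Write $X'=(I-P)X$ for any $X\in\mathcal E$, and put

$$H=W'+E'=(\widehat W-Z)-D'.$$

Since $Y'$ has rank at most $b$ and $\langle D',Y'\rangle=\langle D,Y'\rangle$,

$$\langle H,Y'\rangle\le\eta\|Y'\|,\qquad \eta:=\varepsilon\rho/4+\zeta.$$

Using $E'=H-W'$ and $W'=Y'+Q'$, we find

$$\|E'\|^2+\|Q'\|^2-\|W'\|^2=\|H-Q'\|^2-2\langle H,Y'\rangle\ge-2\eta\|Y'\|.$$

Let $v=\|P(W+E)-W\|$. Then $v^2=\|PE\|^2+\|W'\|^2$, and $\|Y'\|\le\|W'\|+\|Q'\|\le v+\rho$. The last display yields

$$v^2\le\rho^2+2\eta(v+\rho),$$

so $v\le\rho+2\eta$. Finally, $\|PD\|\le\zeta$ because $P$ has rank at most $R$. Hence

$$\|Z-W\|\le v+\zeta\le\rho+\varepsilon\rho/2+3\zeta\le(1+\varepsilon)\rho.\qquad\square$$

## D Error bound

### Proof of Theorem 1

**Step 1: radii that do not depend on the sketch.** Put $k=(1+\varepsilon)\lambda K$, so that $q=\beta+k$. Assumption 1 gives $0\le\beta\le1$ and $q\ge1/2$. Define

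$$a_0=0,\qquad a_{t+1}^2=q^2a_t^2+qk\delta_t^2,\qquad \rho_t^2=a_t^2+\delta_t^2.$$

Then $u_t=(1+\varepsilon)\rho_t$. By Cauchy–Schwarz,

$$(\beta a_t+k\rho_t)^2\le q(\beta a_t^2+k\rho_t^2)=a_{t+1}^2.$$

Also $a_{t+1}\ge a_t/2$, $\delta_{t+1}\ge\delta_t/2$ and $1+\varepsilon\le4$. Therefore

$$\beta a_t+\lambda Ku_t\le a_{t+1},\qquad u_t\le8\rho_{t+1}. \tag{9}$$

**Step 2: the good event.** Let $\theta=\varepsilon/500$ and

$$\mathcal B_t=\{Z\in\mathcal M_{\le R}:\|Z-W_t\|\le u_t\}.$$

Neither $\mathcal B_t$ nor $F_t$ depends on $\mathcal A$. Apply Lemma 1 with $p'=p/(4T)$ and take a union bound. With probability at least $1-p$, for all $t<T$ and all $Z\in\mathcal B_t$,

$$|\Delta(F_t(Z)-F_t(W_t))|\le\theta Ku_t,\qquad |\Delta(Z-W_t)|\le\theta u_t. \tag{10}$$

For Appendix E, we include in the same event the bounds

$$|\Delta(W_{t+1}-W_t)|\le\theta\|W_{t+1}-W_t\|,\qquad |\Delta S|\le\theta\|S\|\quad(S\in\mathcal M_{\le R}). \tag{11}$$

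These are Lemma 1 with $W=0$ and $u=1$, for a constant map and for the identity. There are $3T+1\le4T$ applications in all. The rest of the proof is deterministic.

**Step 3: the virtual iterate.** Define $X_0=W_0$ and

$$X_{t+1}=V_t+\beta(X_t-Z_t)=\beta X_t+\lambda F_t(Z_t).$$

By induction, $e_t=\mathcal A(X_t-Z_t)$. Full fine-tuning satisfies $W_{t+1}=\beta W_t+\lambda F_t(W_t)$. Thus $X_t=W_t+E_t$, where

$$E_t=\lambda\sum_{s<t}\beta^{t-1-s}\bigl(F_s(Z_s)-F_s(W_s)\bigr). \tag{12}$$

The matrix to be truncated is

$$\widehat W_t=W_{t+1}+E_{t+1}+D_t,\qquad D_t=\beta\Delta\bigl(E_t-(Z_t-W_t)\bigr). \tag{13}$$

**Step 4: induction.** We have $Z_0\in\mathcal B_0$. Suppose that $Z_s\in\mathcal B_s$ for all $s\le t$. Apply the Lipschitz bound and (10) to each term of (12). By (9),

$$\|E_s\|\le a_s,\qquad |\Delta E_s|\le\theta a_s\qquad(s\le t+1). \tag{14}$$

Consequently,

$$|D_t|\le\theta(\beta a_t+u_t)\le9\theta\rho_{t+1}\le\varepsilon\rho_{t+1}/48. \tag{15}$$

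Lemma 2, applied to (13), gives $\|Z_{t+1}-W_{t+1}\|\le(1+\varepsilon)\rho_{t+1}=u_{t+1}$. So $Z_{t+1}\in\mathcal B_{t+1}$, which closes the induction. $\square$

### Proof of Corollary 1

Take $\delta_t=\delta$. Then

$$u_t^2=(1+\varepsilon)^2\delta^2\Bigl(1+k\sum_{s<t}q^{2s+1}\Bigr).$$

- If $\mu=-L$, then $k=q-1=(1+\varepsilon)\lambda L$, and the bracket is at most $q^{2t}$. This gives the first two rows.
- If $\mu=0$ and $\varepsilon=1/(1+L\tau)$, then $q^{2T}\le e$. Hence $u_t^2\le8(1+eL\tau/2)\delta^2\le16(1+L\tau)\delta^2$.
- If $\varepsilon=1/\kappa\le1/2$, then $q\le1-\lambda\mu/2$ and $\sum_sq^{2s+1}\le1/(\lambda\mu)$. Hence $u_t^2\le(3/2)^3(1+K/\mu)\delta^2\le4\kappa\delta^2$.
- For any $\mu$ and $\varepsilon\le1$, we have $q\le3$ and $q\le(1-\lambda\mu)(1+2\varepsilon\lambda L)$. If $\varepsilon=1/(1+L\tau)$, then $q^{2s+1}\le3e^4(1-\lambda\mu)^{2s}$ for $s<T$. This gives the last row. $\square$

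### Proof of Corollary 2

Let $r_j$ count those of the $b$ largest singular values of $W_t$ that belong to layer $j$. This allocation attains (2). If $\operatorname{rank}Z_t^{(j)}<r_j$ for some $j$, the Eckart–Young theorem gives $\|Z_t-W_t\|\ge\sigma_b(W_t)>u_t$, a contradiction. Since $\sum_jr_j=b\ge\operatorname{rank}Z_t$, every layer has rank exactly $r_j$. $\square$

## E Restricted gradient access

**Proof of Theorem 2.** We keep the radii, the good event and the induction of Appendix D.

**(a)** The same virtual iterate satisfies $e_t=\mathcal A(X_t-Z_t)$ and $\bar e=\mathcal A(X_{t+1}-Z_t)$. The matrix to be truncated is $W_{t+1}+E_{t+1}+D_t$, where now

$$D_t=\Delta\bigl(E_{t+1}+(W_{t+1}-W_t)-(Z_t-W_t)\bigr).$$

By (10), (11) and (14),

$$|D_t|\le\theta(a_{t+1}+\delta_{t+1}+u_t)\le10\theta\rho_{t+1}.$$

Lemma 2 applies.

**(b)** Here $\beta=1$ and $F_t=-\nabla\mathcal L_t$. The full trajectory is

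$$W_t=W_0+\lambda\sum_{s<t}(1-\gamma^{t-s})F_s(W_s).$$

Define $X_t$ by the same formula with $F_s(Z_s)$. Linearity of $\mathcal A$ gives the two identities in (a). Formula (12) holds with weights $1-\gamma^{t-s}\in[0,1]$ in place of $1$. Hence (14) holds, and the argument of (a) applies.

**(c)** Condition on a sketch in the good event. Let $\xi_t$ be the sampled gradient minus $\nabla\mathcal L_t(Z_t)$ if $Z_t\in\mathcal B_t$, and let $\xi_t=0$ otherwise. These are martingale differences. Define the Hilbert norm

$$\|X\|_{\mathcal A}^2=\|X\|^2+\|\mathcal AX\|^2.$$

A matrix $g$ with one nonzero column has rank one, so (11) gives $\|g\|_{\mathcal A}^2\le3\|g\|^2$. The columns are selected independently, and therefore $\mathbb E\|\xi_t\|_{\mathcal A}^2\le3B^2/\pi$. By Doob's inequality, with probability at least $1-p$, every partial sum $\lambda\sum_{s<t}\xi_s$ with $t\le T$ has $\|\cdot\|_{\mathcal A}$-norm at most

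$$h=B\sqrt{3\lambda\tau/(\pi p)}.$$

Summation by parts shows that $M_t=\lambda\sum_{s<t}\beta^{t-1-s}\xi_s$ satisfies $\|M_t\|_{\mathcal A}\le2h$.

Split $S\in\mathcal S$ into two orthogonal parts of rank at most $R$. Then (11) gives $\|\mathcal AS\|\le\sqrt3$. It follows that

$$|\Delta M_t|\le\sqrt3\,\|\mathcal AM_t\|+\|M_t\|\le2\|M_t\|_{\mathcal A}\le4h.$$

Under the induction hypothesis, the virtual iterate is now $W_t+E_t-M_t$, with $E_t$ as in (12). Hence the noise in (13) acquires the extra term $-M_{t+1}-\beta\Delta M_t$. Its $|\cdot|$-norm is at most $6h\le\varepsilon\delta_{t+1}/48$. Together with (15), this meets the hypothesis of Lemma 2. $\square$

## F Lower bound

**Proof of Theorem 3.** We construct two loss sequences that agree near $\mathcal M_{\le R}$ and whose trajectories separate.

**Step 1: a perturbation invisible at low rank.** Write the first layer as

$$\begin{pmatrix}*&x^\top\\ *&M\end{pmatrix},\qquad x\in\mathbb R^{n-1}.$$

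Let $J=I_{n-1}/\sqrt{n-1}$. Let $\bar J\in\mathcal E$ have $M=J$ and all other entries zero. Define

$$\psi(z)=(1-4\|z\|^2)_+^3,\qquad \varphi_j(W)=\delta^2\,\psi(M/\delta-J)\sin(x_j/\delta).$$

We have $\|\nabla\psi\|\le12$ and $\|\nabla^2\psi\|_2\le96$, so $\|\nabla^2\varphi_j\|_2\le110$.

If $\operatorname{rank}W\le R\le(n-1)/2$, then $\|M/\delta-J\|^2\ge1/2$. Hence $\varphi_j$ vanishes in a neighborhood of $\mathcal M_{\le R}$.

**Step 2: the losses.** Put $c_0=1/110$, $h=\lceil1/(\lambda L)\rceil$ and $k=\lfloor(T-1)/h\rfloor$. Then $1\le\lambda Lh\le2$ and $1\le k\le n-1$. Let

$$\mathcal L_0(W)=\frac\nu2\|W\|^2-\frac\delta\lambda\langle W,\bar J\rangle,$$

so that $W_1=\delta\bar J$. For $1\le j\le k$, phase $j$ consists of the steps $(j-1)h<t\le jh$. In this phase, use

$$\mathcal L_t^\pm(W)=\frac\nu2\|W-\delta\bar J\|^2-\frac K2\sum_{i<j}x_i^2\mp c_0K\varphi_j(W).$$

For the remaining steps, use the first two terms with $j=k+1$.

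The Hessian equals $\mu$ on the coordinates $x_i$ with $i<j$. The function $\varphi_j$ does not depend on these coordinates, and on their complement the Hessian is within $K$ of $\nu I$. Thus Assumption 1 holds.

**Step 3: the trajectories.** Since $\nabla\psi(0)=0$, we have $M=\delta J$ for all $t\ge1$, and only $x$ changes. In particular, $d_1(W_t)\le\delta$.

Before phase $j$, the coordinate $x_j$ is zero. During that phase, $y=\pm x_j/\delta$ follows

$$y\leftarrow(1-\lambda\nu)y+\lambda c_0K\cos y.$$

It stays in $[0,2c_0]$, so $\cos y\ge1/2$. Since $\nu\le L$ and $K\ge L/4$, at the end of the phase

$$y\ge\frac{\lambda c_0K}{2}\sum_{i<h}(1-\lambda L)^i\ge\frac{c_0K}{4L}\ge\frac{c_0}{16}.$$

Every later step multiplies $x_j$ by $1-\lambda\mu$. Therefore

$$\|W_T^+-W_T^-\|^2\ge c\,\delta^2\,\Sigma,\qquad \Sigma=\sum_{j=1}^k(1-\lambda\mu)^{2(T-1-jh)}.$$

**Step 4: comparison with $\Gamma$.** Every $s\in\{0,\dots,T-1\}$ is within $h$ of one of the numbers $T-1-jh$. Each of these numbers serves at most $3h$ values of $s$. Also $(1-\lambda\mu)^{\pm2h}\le e^8$, because $\log(1-\lambda\mu)$ has absolute value at most $2\lambda L$. It follows that $\Gamma\le7e^8\Sigma$.

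By Step 1, the output of the method has the same distribution for both sequences. Any output is at distance at least $\frac12\|W_T^+-W_T^-\|$ from one of the two endpoints. For at least one of the two sequences, this happens with probability at least $1/2$. $\square$

## G A structured sketch

Theorems 1 and 2 use the distribution of $\mathcal A$ only through the conclusion of Lemma 1. It therefore suffices to prove that conclusion for a structured map.

Pad $N$ to a power of two. Let $H_I$ consist of $m$ independent uniform rows of the $\pm1$ Walsh–Hadamard matrix. Put

$$\mathcal A=m^{-1/2}H_I\operatorname{diag}(\chi),$$

where the uniform signs $\chi_i$ are $2k$-wise independent.

**Lemma 3.** *Let $R\le\ell n$. The conclusion of Lemma 1 holds for this map with*

$$k=O\bigl(nR\log(2N/\theta)+\log(2/p')\bigr),\qquad m=\theta^{-2}nR\operatorname{polylog}\bigl(2N/(\theta p')\bigr).$$

If this value of $m$ exceeds $N$, use the identity as the sketch.

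**Proof.** We use two published results.

- With probability at least $1-p'/2$, the matrix $m^{-1/2}H_I$ has the restricted isometry property of order $s$ and level $\gamma/4$, provided $m\ge C\gamma^{-2}s(\log^4N+\log(2/p'))$ (Foucart & Rauhut, 2013, Chapter 12).
- Given this property with $s\ge40\log(4/\eta)$, fully independent signs give $-\gamma\le\langle X,\Delta X\rangle\le\gamma$ for a fixed unit vector $X$, with probability at least $1-\eta$ (Krahmer & Ward, 2011).

Take $k$ even, $\gamma=\theta/8$ and $\eta=(\gamma/N)^k$. Condition on the restricted isometry property. The operator norm of $\Delta$ is at most $N$, so for independent signs

$$\mathbb E\langle X,\Delta X\rangle^k\le\gamma^k+N^k\eta=2\gamma^k.$$

This is the expectation of a polynomial of degree $2k$ in the signs. It is therefore unchanged under $2k$-wise independence. By Markov's inequality, $\langle X,\Delta X\rangle$ has absolute value at most $e\gamma$, except with probability $2e^{-k}$.

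Every element of $\mathcal S$ is a sum of $2R$ terms $xy^\top$ with $\|x\|,\|y\|\le1$, each supported in one layer. Discretizing the factors shows that $\mathcal S$ has a net of radius $\alpha<1$ and log-cardinality $O(nR\log(2N/\alpha))$. The same bound holds for the set $\mathcal X$ in the proof of Lemma 1, because $\mathcal D$ is a 2-Lipschitz image of a subset of $\mathcal S$.

Take $\alpha=\theta/(8N)$ and a union bound over the net. Since $\mathcal X$ has radius at most $2$, the quadratic form has absolute value at most $4e\gamma+4N\alpha\le2\theta$ on all of $\mathcal X$. This is (8), and polarization finishes the proof. $\square$

To implement this sketch, generate the signs from a random polynomial of degree less than $2k$ over the field with $N$ elements, evaluated in batches. Take $m\ge k$ to be a power of two. The identity $H_N=H_{N/m}\otimes H_m$ then lets us apply $\mathcal A$, or generate $\mathcal A^*e$, in consecutive blocks of $m$ entries with one fast transform per block. This takes $\widetilde O(N)$ operations and $\widetilde O(m)$ storage, including the description of $\mathcal A$.
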